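# Bias-Robust Bayesian Optimization via Learned Contrasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernelized optimization from evaluations or duels that an adversary shifts by an action-independent bias. Known regret bounds grow linearly with the size of the bias or of its increments. We replace these quantities by an *effective sample size*, defined by a semidefinite program in the second moments of the bias. Our algorithm learns online how to cancel the bias. In every round, its regret obeys the bound one expects after that many unbiased samples, and the size of the bias enters only logarithmically, in a lower-order term. For Matérn kernels, a lower bound matches this guarantee for every Gaussian bias with independent blocks and piecewise constant covariance, up to logarithms and a burn-in period.

## 1 Introduction

Bayesian optimization maximizes an unknown function $f$ from noisy evaluations. Its guarantees usually assume that $f$ lies in a reproducing kernel Hilbert space (RKHS) and that the noise is centered (Srinivas et al., 2010). Kirschner and Krause (2021) dropped the second assumption by reducing biased evaluations to dueling feedback. We treat both kinds of feedback in one model,

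$$y_t=f(x_t)-\alpha f(x_t')+b_t+\epsilon_t. \tag{1}$$

Here $\alpha=0$ for evaluations and $\alpha=1$ for duels, $\epsilon_t$ is $\sigma^2$-sub-Gaussian, and an adversary chooses $b_t$.

At a fixed confidence level, their main theorem gives regret $O(\rho\gamma_n\sqrt n+B\sqrt{n\gamma_n})$ for unbiased $\rho^2$-sub-Gaussian duels, where $\gamma_n$ is the information gain and $B$ bounds the norm of $f$. Their one-point reduction has $\rho\approx\sigma+C_{\max}$ when $|b_t|\le C_{\max}$. Their two-point reduction has $\rho\approx\sigma+D_{\max}$ when consecutive biases differ by at most $D_{\max}$. The learner must know these bounds, and they must hold in every round.

Each reduction uses a fixed linear combination of observations, or *contrast*. A bias can be large under both contrasts and vanish under a third. We therefore learn the contrast.

**Contributions.** We associate with the realized bias an effective sample size $N_t\le t$. Theorem 1 shows that, for finite action sets and the usual kernels, the regret in round $t$ is $\tilde O(\sqrt{\gamma_{N_t}/N_t})$ plus a lower-order term. The algorithm needs no bound on the bias.

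Summing over rounds recovers the bounds in $C_{\max}$ and $D_{\max}$, with $\sqrt{\gamma_n}$ in place of $\gamma_n$ up to logarithms. It also gives the unconfounded rate in cases where the earlier bounds exceed $n$ (Corollary 1). Theorem 2 and Corollary 2 show that the effective sample size is the right quantity for each individual Gaussian covariance.

### 1.1 Motivating Examples

**Large drift.** If $b_t=t^2$ or $b_t=t\sin t$, then $C_{\max}$ and $D_{\max}$ are at least of order $n$. Our leading term is the same as without bias. This holds for any solution of an unknown linear recurrence of bounded order.

**Resets and outages.** An instrument may jump, change its pattern of drift, or return useless readings for long periods. Almost $\sqrt n$ changes at unknown times leave our leading term unchanged. If a fraction $\varphi$ of the rounds is usable, that term grows by $\varphi^{-1/2}$.

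### 1.2 Related Work

The closest work is Kirschner and Krause (2021). The linear model is due to Krishnamurthy et al. (2018), and Kim et al. (2025) obtain regret $\tilde O(\sqrt{dn\log|\mathcal X|})$ for it under bounded bias.

The rate $\tilde O(\sqrt{n\gamma_n})$ is known for unbiased evaluations (Valko et al., 2013) and for preferences (Kayal et al., 2025). It is also known for adversarial kernel bandits (Iwazaki, 2026; Zhang et al., 2026). Adding the constants to the RKHS lets these last results cover an oblivious bias, with a bound linear in $\max_t|b_t|$. Thus the dependence on $\gamma_n$ is not new here; the dependence on the bias is. Abélès et al. (2025) allow mixing noise at a cost in the mixing time. Zhao et al. (2026) improve on total-variance bounds for linear bandits with centered heteroscedastic noise.

Our tools have several sources. Ordering treatments to suit correlated errors is classical (Kiefer and Wynn, 1984). Gaussian rounding of semidefinite programs (Nesterov, 1998) was used for treatment allocation by Bhat et al. (2020). We learn the contrast with the log-determinant regularizer (Christiano, 2014) and mix restarts as in Herbster and Warmuth (1998) and Hazan and Seshadhri (2009). The outer loop follows the robust elimination method of Camilleri et al. (2021), with truncation in the style of Catoni (2012) and a maximum-variance design as in Li and Scarlett (2022).

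## 2 Setting

Let $\mathcal X$ be compact and let $k$ be a continuous kernel with $k(x,x)\le1$ and RKHS $\mathcal H$. Assume $\|f\|_{\mathcal H}\le B$. Let $x^*$ maximize $f$, and write $\Delta(x)=f(x^*)-f(x)$. The regret is

$$R_n=\sum_{t\le n}\Delta_t,\qquad \Delta_t=\Delta(x_t)+\alpha\Delta(x_t').$$

Rounds are grouped into *blocks* of length $L$. The biases, noise terms and observations of block $j$ form vectors $\mathbf b_j,\boldsymbol\epsilon_j,\mathbf y_j\in\mathbb R^L$. The adversary fixes $\mathbf b_j$ at the start of block $j$ and may use the whole past. The two adversaries of Kirschner and Krause satisfy this with $L=1$ and $L=2$. An oblivious adversary satisfies it for every $L$.

Let $\mathcal F_j$ contain the past before block $j$, together with $\mathbf b_j$. The learner's randomization in block $j$ is independent of $\mathcal F_j$. Each $\epsilon_t$ in that block is centered and $\sigma^2$-sub-Gaussian given $\mathcal F_j$, this randomization and the earlier noise. Its law may depend on the actions. The learner knows $k$, $L$ and $B,\sigma>0$. The letter $C$ denotes universal constants.

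**Kernel quantities.** Put $\phi(x,x')=k(x,\cdot)-k(x',\cdot)$. We use the maximal information gain of $M$ duels,

$$\gamma_M=1\vee\sup\log\det\Big(\mathbf I+\sum_{i\le M}\phi_i\otimes\phi_i\Big),\qquad \phi_i=\phi(x_i,x_i').$$

A set is *$r$-separated* if $\|\phi(x,x')\|>r$ for all its distinct points $x,x'$. Let $r_M=10\sqrt{\gamma_M/M}$, and let $h_M$ be the logarithm of the largest size of an $r_M$-separated set. Then $h_M\le\log|\mathcal X|$, and $h_M=O(\log M)$ for Hölder continuous kernels in fixed dimension. Lemma 6 shows that $h_M\le\gamma_M$ always. For $M\ge3$, define

$$\beta_{M,\delta}=h_M+\log\frac{10\log^2M}{\delta},\qquad \Lambda_n=\log\Big(\frac{3n}{\delta}\cdot\frac{\sigma+B+\max_{t\le n}|b_t|}{\sigma}\Big).$$

**Effective sample size.** The *precision* of a positive definite matrix $\Sigma$ is

$$P(\Sigma)=\min\Big\{\sum_i\frac1{v_i}:\ 0\prec\operatorname{diag}(v)\preceq\Sigma\Big\}.$$

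Gaussian noise with covariance $\Sigma$ contains independent components with variances $v_i$, and $P$ selects the least informative such decomposition. For an interval $I$ of blocks, let

$$\Sigma_I=\sigma^2\mathbf I+\frac1{|I|}\sum_{j\in I}\mathbf b_j\mathbf b_j^\top,\qquad N(I)=\sigma^2|I|\,P(\Sigma_I).$$

Taking $v_i=\sigma^2$ shows $N(I)\le L|I|$, with equality when there is no bias.

The *effective sample size* $N_t^K$ is the largest value of $\sum_IN(I)$ over at most $K$ disjoint intervals of blocks completed before round $t$. The intervals are chosen in hindsight and need not cover the past.

For $Y\succeq0$ of size at least $L$, write $\mu(Y)=\sum_{i\le L}\sqrt{Y_{ii}}$. This function is concave and increasing.

**Lemma 1.** *For positive definite $\Sigma\in\mathbb R^{L\times L}$,*

$$P(\Sigma)=\max_{Y\succeq0}\ 2\mu(Y)-\langle Y,\Sigma\rangle,$$

*and some maximizer has $\mu(Y)=\langle Y,\Sigma\rangle=P(\Sigma)$. Hence $P(\Sigma)\ge\mu(Y)^2/\langle Y,\Sigma\rangle$ for every nonzero $Y\succeq0$. If an interval $I$ is split into intervals $I'$ and $I''$, then $N(I)\le N(I')+N(I'')$.*

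*Proof.* For feasible $v$,

$$2\mu(Y)-\langle Y,\Sigma\rangle\le\sum_i\big(2\sqrt{Y_{ii}}-Y_{ii}v_i\big)\le\sum_i1/v_i.$$

The program defining $P$ is convex and strictly feasible, and its minimum is attained. The KKT conditions give $Y\succeq0$ with $Y_{ii}=v_i^{-2}$ and $\langle Y,\Sigma-\operatorname{diag}(v)\rangle=0$. This is the required maximizer.

The lower bound on $P$ follows by optimizing the scale of $Y$. Finally, $N(I)$ is a maximum over $Y$ of a sum over $j\in I$, so it is subadditive. ∎

## 3 Reduction to Dueling Bandits

In this section, all actions played have gap at most a known number $\tau$. Set $p=L+1$, $\bar\sigma^2=\sigma^2+L\tau^2$, and

$$z_j=(\mathbf y_j,\,B\sqrt L)/\bar\sigma\in\mathbb R^p,\qquad Z_j=z_jz_j^\top+\mathbf I.$$

The last coordinate lets a contrast remove the unknown level $f(x^*)$. Write $\operatorname{clip}_T$ for projection onto $[-T,T]$.

**$L$-point reduction.** Given a pair $(x^+,x^-)$ and a $p\times p$ matrix $U\succeq0$, draw $\theta\sim\mathcal N(0,U)$. In the $i$-th round of the block, play $(x_t,x_t')=(x^+,x^-)$ if $\theta_i\ge0$, and $(x^-,x^+)$ otherwise. Return

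$$d_j=\operatorname{clip}_1(\theta^\top z_j).$$

The signal adds up across the block because it follows the signs of $\theta$. The contribution of the bias is symmetric, and a good $U$ makes it small. To measure it, let

$$\zeta_j=\big(\mathbf b_j+(1-\alpha)f(x^*)\mathbf 1,\ B\sqrt L\big)/\bar\sigma,$$

$$q_j(U)=\min\{1,\zeta_j^\top U\zeta_j+\operatorname{tr}U\},\qquad \hat q_j(U)=\min\{1,\langle U,Z_j\rangle\}.$$

The function $q_j$ is $\mathcal F_j$-measurable, and $\hat q_j$ is observed after the block. Put $c_\alpha=(1+\alpha)/\sqrt{2\pi}$.

**Lemma 2.** *Conditionally on $\mathcal F_j$, the pair and $U$,*

$$\Big|\mathbb E d_j-\frac{c_\alpha\mu(U)}{\bar\sigma}\big(f(x^+)-f(x^-)\big)\Big|\le11\sqrt{\operatorname{tr}U}\,q_j(U),\qquad \mathbb E d_j^2\le2q_j(U).$$

*Moreover, $\mathbb E[\hat q_j(U')\mid\mathcal F_j]\ge q_j(U')/10$ for every $\mathcal F_j$-measurable $U'\succeq0$, whichever matrix was used to play.*

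*Proof.* We drop the index $j$. We have $z-\zeta=(\mathbf u+\boldsymbol\epsilon,0)/\bar\sigma$, where $u_i=-\Delta(x_t)+\alpha\Delta(x_t')\in[-\tau,\tau]$. Write $\theta^\top z=\xi+e$ with $\xi=\theta^\top\zeta$.

The value $u_i$ equals a constant plus $\operatorname{sgn}(\theta_i)\frac{1+\alpha}2(f(x^+)-f(x^-))$. Since $\mathbb E|\theta_i|=\sqrt{2U_{ii}/\pi}$,

$$\mathbb Ee=c_\alpha\mu(U)\big(f(x^+)-f(x^-)\big)/\bar\sigma.$$

Given $\theta$, the sum $\sum_i\theta_i\epsilon_i$ is centered and $\sigma^2\|\theta\|^2$-sub-Gaussian, so its $L^4$ norm is at most $2\sigma\|\theta\|$. Also $|\sum_i\theta_iu_i|\le\sqrt L\tau\|\theta\|$ and $\mathbb E\|\theta\|^4\le3(\operatorname{tr}U)^2$. Therefore

$$\mathbb Ee^2\le\operatorname{tr}U,\qquad \|e\|_{L^4}\le3^{1/4}\sqrt{5\operatorname{tr}U},\qquad \|\xi\|_{L^4}=3^{1/4}\sqrt{\zeta^\top U\zeta}.$$

The bound on $\mathbb Ed^2$ follows from $d^2\le\min\{1,2\xi^2+2e^2\}$.

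By symmetry, $\mathbb E\operatorname{clip}_1(\xi)=0$. The remainder $d-\operatorname{clip}_1(\xi)-e$ has absolute value at most $|e|$, and it vanishes when $|\xi|+|e|\le1$. By the Cauchy–Schwarz and Markov inequalities, its absolute mean is at most

$$\sqrt{\operatorname{tr}U}\,\min\big\{1,(\|\xi\|_{L^4}+\|e\|_{L^4})^2\big\}\le6\sqrt3\,\sqrt{\operatorname{tr}U}\,q(U).$$

This proves the first inequality.

For the last claim, the noise terms are martingale differences, so $\mathbb E\|z-\zeta\|_{U'}^2\le\operatorname{tr}U'$. With probability at least $1/2$ we thus have $\|z-\zeta\|_{U'}^2\le2\operatorname{tr}U'$. On this event,

$$\|\zeta\|_{U'}^2+\operatorname{tr}U'\le2\|z\|_{U'}^2+5\operatorname{tr}U',$$

so $q(U')\le5\hat q(U')$. ∎

**Learning the contrast.** Fix $\eta\in(0,1]$, and define

$$\mathcal U=\{U\succ0:\operatorname{tr}U\le\eta\},\qquad G(U)=\sqrt{\eta/L}\,\mu(U).$$

Then $0\le G\le1$ on $\mathcal U$. The *score* of $U$ in block $j$ is $G(U)-\hat q_j(U)/2$, which rewards signal and penalizes noise. A learner started in block $s$ proposes, for $j\ge s$,

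$$U_j^s=\operatorname*{argmin}_{U\in\mathcal U}\ \Big\langle\frac{2p}\eta\mathbf I+\sum_{i=s}^{j-1}Z_i,\,U\Big\rangle-(j-s+1)G(U)-\log\det U. \tag{2}$$

**Lemma 3.** *For every interval $I$ starting at $s$, and every $W\succeq0$ with $\operatorname{tr}W\le\eta/2$, the total score of $(U_j^s)_{j\in I}$ is at least*

$$\sum_{j\in I}\big(G(W)-\langle W,Z_j\rangle\big)-p-p\log\Big(1+\sum_{j\in I}\operatorname{tr}Z_j\Big).$$

*Proof.* Number the blocks of $I$ as $1,\dots,J$ and omit $s$. Let

$$A_j=\frac{2p}\eta\mathbf I+\sum_{i\le j}Z_i,\qquad F_j(U)=\langle A_j,U\rangle-jG(U)-\log\det U,\qquad \Phi_j=\min_{\mathcal U}F_j.$$

We use the inequality $\langle A,U\rangle-\log\det U\ge p+\log\det A$, valid for $A,U\succ0$.

The matrix $U_j$ minimizes $F_{j-1}-G$, which is a convex function plus $-\log\det$. First-order optimality gives, for every $U\in\mathcal U$,

$$\begin{aligned}F_j(U)&\ge F_{j-1}(U_j)-G(U_j)+\langle U_j^{-1}+Z_j,U\rangle-p-\log\det U+\log\det U_j\\&\ge\Phi_{j-1}-G(U_j)+\log\det\big(\mathbf I+U_j^{1/2}Z_jU_j^{1/2}\big).\end{aligned}$$

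The last term is at least $\log(1+\langle U_j,Z_j\rangle)\ge\hat q_j(U_j)/2$. Hence the total score is at least $\Phi_0-\Phi_J$.

Now $\Phi_0\ge p+\log\det A_0$. The matrix $W+A_J^{-1}$ lies in $\mathcal U$, so

$$\Phi_J\le\langle A_J,W\rangle+p-JG(W)+\log\det A_J.$$

Finish with $\langle A_0,W\rangle\le p$ and $\log\det(A_0^{-1}A_J)\le p\log(1+\sum_j\operatorname{tr}Z_j)$. ∎

The comparator $W$ will be chosen in hindsight, so we need a uniform bound on the noise.

**Lemma 4.** *With probability at least $1-\delta/2$, every interval $I$ of blocks, with last block $j$, satisfies*

$$\sum_{i\in I}\boldsymbol\epsilon_i\boldsymbol\epsilon_i^\top\preceq\sigma^2(3|I|+\omega_I)\mathbf I,\qquad \omega_I=18L+8\log(4j^3/\delta).$$

*Proof.* For a unit vector $v$, sub-Gaussianity gives $\mathbb E[\exp((v^\top\boldsymbol\epsilon_i)^2/(4\sigma^2))\mid\mathcal F_i]\le\sqrt2$. Apply the Chernoff bound on a $1/4$-net of the sphere with at most $9^L$ points. The operator norm is at most twice the largest quadratic form on the net. This proves the claim for one interval with failure probability $\delta/(4j^3)$. There are $j$ intervals ending at $j$, and a union bound completes the proof. ∎

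**Restarts.** Number the blocks of a run from 1. We keep weights on *states* $s=0,1,2,\dots$. State 0 is idle and proposes $U_j^0=0$. State $s\ge1$ proposes $U_j^s$. Initially state 0 has weight one and the others have weight zero.

- Before block $j$, remove a fraction $(j+1)^{-2}$ of every weight and split it equally between states 0 and $j$. Call the normalized weights $w_j$.
- After block $j$, multiply each weight by the exponential of that state's score.

We write $G_j,\mu_j,q_j,\hat q_j$, without an argument, for the averages of the corresponding functions of $U_j^s$ over $s\sim w_j$.

**Lemma 5.** *After any number $J$ of blocks of a run,*

$$\sum_{j\le J}\hat q_j\le8\sum_{j\le J}G_j+3. \tag{3}$$

*Suppose these blocks end by round $n$ and the event of Lemma 4 holds. Then any family of at most $K$ disjoint intervals among them satisfies*

$$\sum_IN(I)\le\frac{CL}\eta\Big(\sum_{j\le J}G_j+KL\Lambda_n\Big). \tag{4}$$

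*Proof.* For $a,b\in[0,1]$ we have $e^{a-b/2}\le1+2a-b/4$. So the total weight $\mathcal W$ after $J$ blocks satisfies

$$\log\mathcal W\le\sum_{j\le J}(2G_j-\hat q_j/4). \tag{5}$$

The weight that never leaves state 0 is at least $\prod_{j\ge1}(1-(j+1)^{-2})=1/2$. This proves (3).

Next fix an interval $I$. Let $P=P(\Sigma_I)$, and let $Y$ be the maximizer from Lemma 1. Then $\sigma^2\operatorname{tr}Y\le P\le L/\sigma^2$. Define

$$Q=\Big[\mathbf I,\ -\frac{(1-\alpha)f(x^*)}{B\sqrt L}\mathbf 1\Big],\qquad \lambda=\frac{\sigma^2}{28}\sqrt{\frac\eta L},\qquad W=\lambda^2Q^\top YQ.$$

Since $|f(x^*)|\le B$, we have $\operatorname{tr}W\le2\lambda^2\operatorname{tr}Y\le\eta/2$. Also $\mu(W)=\lambda P$ and $Qz_j=(\mathbf b_j+\mathbf u_j+\boldsymbol\epsilon_j)/\bar\sigma$. By Lemma 4,

$$\begin{aligned}\sum_{j\in I}\langle W,Z_j\rangle&\le\frac{3\lambda^2}{\bar\sigma^2}\Big(|I|P+\big(|I|L\tau^2+\sigma^2(3|I|+\omega_I)\big)\operatorname{tr}Y\Big)+2\lambda^2|I|\operatorname{tr}Y\\&\le\frac{\lambda^2P}{\sigma^2}\big(14|I|+3\omega_I\big)\le\frac{\eta N(I)}{56L}+\omega_I.\end{aligned}$$

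On the other hand, $|I|G(W)=\eta N(I)/(28L)$.

We have $\omega_I\le CL\Lambda_n$. Lemma 4 and $|y_t|\le2B+|b_t|+|\epsilon_t|$ also give $\log(1+\sum_{j\in I}\operatorname{tr}Z_j)\le C\Lambda_n$. By Lemma 3, the state started at the beginning of $I$ therefore scores at least $\eta N(I)/(56L)-CL\Lambda_n$ on $I$.

Follow the weight that occupies this state on each interval of the family and is idle elsewhere. It is transferred at most $2K$ times, so

$$\mathcal W\ge\frac12\big(2(J+1)^2\big)^{-2K}\exp\Big(\frac\eta{56L}\sum_IN(I)-CKL\Lambda_n\Big).$$

Comparing with (5) proves (4). ∎

## 4 Elimination with Learned Contrasts

The algorithm works in phases. Each phase halves an upper bound $\tau$ on the gaps in an active set $\mathcal A$. It ends when the reduction has collected enough signal.

**Design.** Given $r\le1$, take a maximal $r$-separated subset $\mathcal Z$ of $\mathcal A$. For $x\in\mathcal A$, let $[x]\in\mathcal Z$ be a nearest point, so that $\|\phi(x,[x])\|\le r$.

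Start from $V_0=\mathbf I$. At step $i$, choose $\phi_i=\phi(x_i^+,x_i^-)$ to maximize $\|\phi(x,x')\|_{V_{i-1}^{-1}}$ over $\mathcal Z^2$, and set $V_i=V_{i-1}+\phi_i\otimes\phi_i$. Stop at the first $m\ge1$ for which every pair has $\|\phi(x,x')\|_{V_m^{-1}}\le r$. Fix $x_0\in\mathcal Z$ and put

$$g=1+mr^2,\qquad a_i(x)=m\langle\phi(x,x_0),V_m^{-1}\phi_i\rangle,\qquad \bar f(x)=\frac1m\sum_{i\le m}a_i(x)\langle f,\phi_i\rangle.$$

**Lemma 6.** *The design terminates, and every $x\in\mathcal Z$ satisfies*

$$|\bar f(x)-f(x)+f(x_0)|\le rB,\qquad \frac1m\sum_ia_i(x)^2\le g.$$

*If $r\ge r_M$, then $g\le3\gamma_M$. Furthermore, $h_M\le\gamma_M$.*

*Proof.* We have $\bar f(x)=\langle\phi(x,x_0),f-V_m^{-1}f\rangle$ and $\sum_i\phi_i\otimes\phi_i\preceq V_m$. These give the two displayed bounds.

If $|\mathcal Z|=1$, then $m=1$ and $g\le2$. Otherwise each step increases $\log\det V_i$ by at least $\log(1+r^2)\ge r^2/2$. Since $\log\det V_i\le|\mathcal Z|\log(1+4i)$, the design terminates. If $r\ge r_M$, then $M$ steps would give $\gamma_M\ge50\gamma_M$. So $m<M$ and $mr^2\le2\gamma_M$.

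For the last claim, run $M$ greedy steps on an $r_M$-separated set. The selected norms do not increase, and $a\le3\log(1+a)$ on $[0,4]$. Hence every pair has $\|\phi(x,x')\|_{V_M^{-1}}\le s:=\sqrt{3\gamma_M/M}$.

Project the points $\phi(x,x_0)$ onto the eigenvectors of $V_M$ with eigenvalues $\lambda_i\ge2$. Each distance decreases by at most $\sqrt2s$, so it remains larger than $2\sqrt2s$. The balls of radius $\sqrt2s$ around the projections are disjoint and lie in the ellipsoid with semi-axes $2s\sqrt{\lambda_i}$. Comparing volumes bounds their number by $\prod_i\sqrt{2\lambda_i}\le\prod_i\lambda_i\le e^{\gamma_M}$. ∎

**Algorithm 1.** Start with $\mathcal A=\mathcal X$. In phase $\ell=1,2,\dots$:

1. Set $\tau=\tau_\ell=2^{2-\ell}B$ and $r=\tau/(32B)$. Compute the design on $\mathcal A$.
2. Start a new run of the contrast learner, with
$$\eta=2^{-17}\frac{\tau\sqrt L}{\bar\sigma\sqrt g},\qquad \beta=\log\frac{10|\mathcal Z|\ell^2}\delta,\qquad T=\sqrt{g/\eta}.$$
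3. In block $j$, independently draw $s\sim w_j$ and $i_j$ uniformly from $\{1,\dots,m\}$. Apply the reduction to $(x_{i_j}^+,x_{i_j}^-)$ with $U_j^s$, and update the weights. Stop after the first block $J$ with $\sum_{j\le J}G_j\ge\beta/\eta$.
4. For $x\in\mathcal Z$, compute
$$\hat f(x)=\frac1S\sum_{j\le J}\operatorname{clip}_T\big(a_{i_j}(x)d_j\big),\qquad S=\frac{c_\alpha}{\bar\sigma}\sum_{j\le J}\mu_j.$$
5. Keep the points $x\in\mathcal A$ with $\hat f([x])\ge\max_{\mathcal Z}\hat f-\tau/4$.

**Lemma 7.** *With probability at least $1-\delta/2$, at the start of every phase $\ell$ the active set contains $x^*$, and all its points have gap at most $\tau_\ell$.*

*Proof.* The claim holds for $\ell=1$. Condition on the history at the start of a phase in which it holds. We use Ville's inequality, so the bounds below apply at the random time $J$ if the phase ends.

For a random variable $X\in[0,1]$ we have $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. By Lemma 2, $\exp\sum_j(q_j/20-\hat q_j)$ is therefore a supermartingale. Now use (3) and $\sum_{j\le J}G_j\le\beta/\eta+1$. With probability at least $1-e^{-\beta}$,

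$$\sum_{j\le J}q_j\le20\Big(\sum_{j\le J}\hat q_j+\beta\Big)\le180\,\beta/\eta. \tag{6}$$

Fix $x\in\mathcal Z$. Let $X_j=a_{i_j}(x)d_j$ and $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$. The function $q_j(\cdot)$ does not depend on the sampled pair, so Lemmas 2 and 6 give

$$\Big|\mathbb E_jX_j-\frac{c_\alpha\mu_j}{\bar\sigma}\bar f(x)\Big|\le11\sqrt{g\eta}\,q_j,\qquad \mathbb E_jX_j^2\le2gq_j.$$

For all real $a$, $\exp(\operatorname{clip}_1a)\le1+a+a^2$. Apply this with $a=\pm X_j/T$. With probability at least $1-2e^{-\beta}$,

$$\Big|\sum_{j\le J}\big(\operatorname{clip}_TX_j-\mathbb E_jX_j\big)\Big|\le T\beta+\frac1T\sum_{j\le J}\mathbb E_jX_j^2.$$

Together with (6), these bounds yield

$$S\,|\hat f(x)-\bar f(x)|\le\sqrt{g\eta}\,\Big(\frac\beta\eta+13\sum_{j\le J}q_j\Big)\le2341\sqrt{g\eta}\,\frac\beta\eta.$$

The stopping rule and the choice of $\eta$ give $S\ge2^{17}c_\alpha\sqrt{g\eta}\,\beta/(\eta\tau)$. Hence $|\hat f(x)-\bar f(x)|\le\tau/16$.

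Suppose this holds for all $x\in\mathcal Z$. Since $rB=\tau/32$, Lemma 6 gives

$$|\hat f([x])-f(x)+f(x_0)|\le\tau/8\qquad\text{for all }x\in\mathcal A.$$

So $x^*$ survives, and every survivor has gap at most $\tau/2$. The phase fails with probability at most $3|\mathcal Z|e^{-\beta}=0.3\,\delta/\ell^2$. These probabilities sum to less than $\delta/2$. ∎

**Computational complexity.** The design needs only kernel evaluations on $\mathcal Z$. Block $j$ of a phase solves $j$ convex programs (2) over $(L+1)\times(L+1)$ matrices. There is no search over the $2^L$ sign patterns. We have not optimized the constants.

### 4.1 Regret Bounds

Our main result bounds the regret of each round.

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all $n\ge L$, $t\le n$, $K\ge1$ and $M\ge3$,*

$$\Delta_t\le C\left(\sigma\sqrt{\frac{\gamma_M\beta_{M,\delta}}{N_t^K}}+B\sqrt{\frac{\gamma_M}M}+\frac E{N_t^K}\right),$$

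*where*

$$E=(B+\sigma)\big(L\gamma_M\beta_{M,\delta}\Lambda_n+KL^2\sqrt{\gamma_M}\,\Lambda_n^2\big).$$

The bound is read as infinite when $N_t^K=0$. The algorithm does not use $n$, $K$ or $M$. Taking $M\approx N_t^K$ gives the rate stated in the introduction, and taking $M=n$ gives the following cumulative bound.

**Corollary 1.** *Let $n\ge\max\{L,3\}$, $\varphi\in(0,1]$ and $t_0\in\mathbb N$. Suppose there are at most $K$ disjoint "good" intervals of blocks such that, for each $t\le n$, the good blocks completed before round $t$ contain at least $\varphi(t-t_0)$ rounds. Assume one of the following.*

*(a) $L=1$, and $|b_t|\le C_{\max}$ in good blocks. Put $\rho^2=(\sigma^2+C_{\max}^2)/\varphi$.*

*(b) $L=2$, and $|b_{2j}-b_{2j-1}|\le D_{\max}$ in good blocks. Put $\rho^2=(\sigma^2+D_{\max}^2/2)/\varphi$.*

*(c) On each good interval, all $\mathbf b_j$ lie within Euclidean distance $\sqrt L\,C_{\max}$ of a subspace of dimension at most $L/2$, which may depend on the interval. Put $\rho^2=(2\sigma^2+4C_{\max}^2)/\varphi$.*

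*Then, on the event of Theorem 1 and with $M=n$ in $E$,*

$$R_n\le C\Big(\rho\sqrt{n\gamma_n\beta_{n,\delta}}+B\sqrt{n\gamma_n}+Bt_0+\frac{\rho^2}{\sigma^2}E\log n\Big).$$

The settings of Kirschner and Krause are cases (a) and (b) with $K=\varphi=1$ and $t_0=L$. Their unbiased duels are case (a) with $\alpha=1$ and $C_{\max}=0$. In terms of maximal information gain, their leading term $\rho\gamma_n\sqrt n$ becomes $\rho\sqrt{n\gamma_n(h_n+\log\log n)}$, where $h_n\le\min\{\gamma_n,\log|\mathcal X|\}$. The learner no longer needs $C_{\max}$ or $D_{\max}$, which answers a question they raise.

Case (c) covers the drifts of Section 1.1, because the length-$L$ windows of solutions of an order-$s$ linear recurrence lie in an $s$-dimensional subspace. For example, fix $L\ge2s$ along with $B,\sigma,\delta$, and let $\gamma_n\beta_{n,\delta}\le n/\log^4n$. Let the bias have polynomial size and switch between unknown order-$s$ recurrences up to $\sqrt n/\log^3n$ times. Take $t_0=KL$ to discard the blocks that contain a switch. The regret is then

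$$O\big(\sigma\sqrt{n\gamma_n\beta_{n,\delta}}+B\sqrt{n\gamma_n}\big),$$

the same bound as without bias.

*Proof of Theorem 1.* Work on the events of Lemmas 4 and 7. Let round $t$ belong to phase $\ell$, so that $\Delta_t\le2\tau_\ell$. If $\tau_\ell<32Br_M$, the second term of the bound suffices.

Otherwise every phase $i\le\ell$ has $r\ge r_M\ge10/\sqrt M$, and hence $\ell\le\log M$. In these phases $g\le3\gamma_M$ by Lemma 6, and $\beta\le\beta_{M,\delta}$.

Put $\chi_i=\sqrt{L+\sigma^2/\tau_i^2}$. In phase $i$ we have $1/\eta=2^{17}\chi_i\sqrt{g/L}$. We also have $\sum_jG_j\le2\beta/\eta$, whether or not the phase has ended.

Split the intervals that attain $N_t^K$ at the phase boundaries. By Lemma 1 their total value does not decrease, and each phase receives at most $K$ intervals. Applying (4) in each phase gives

$$N_t^K\le C\sum_{i\le\ell}\Big(\gamma_M\beta_{M,\delta}\,\chi_i^2+KL^{3/2}\sqrt{\gamma_M}\,\Lambda_n\chi_i\Big).$$

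At most $C\Lambda_n$ phases have $\tau_i>\sigma/\sqrt L$, and these have $\chi_i^2\le2L$. In the other phases $\chi_i\le\sqrt2\,\sigma/\tau_i$, and the sums are geometric. Since $\tau_\ell\le2B$, we obtain

$$N_t^K\le C\Big(\frac{\sigma^2\gamma_M\beta_{M,\delta}}{\tau_\ell^2}+\frac E{\tau_\ell}\Big).$$

Solving for $\tau_\ell$ proves the theorem. ∎

*Proof of Corollary 1.* Apply $P(\Sigma_I)\ge\mu(Y)^2/\langle Y,\Sigma_I\rangle$ to the part of each good interval completed before round $t$.

In case (a), take $Y=1$. In case (b), take $Y=vv^\top$ with $v=(1,-1)^\top$. In case (c), let $Y$ project onto the orthogonal complement of the subspace. Then $\mu(Y)\ge\operatorname{tr}Y\ge L/2$ and $\langle Y,\Sigma_I\rangle\le\sigma^2\operatorname{tr}Y+LC_{\max}^2$.

Each case gives $N_t^K\ge\sigma^2(t-t_0)/\rho^2$. Sum Theorem 1 over $t>t_0$, and use $\Delta_t\le4B$ for $t\le t_0$. ∎

### 4.2 Lower Bounds

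The upper bound used the maximization in Lemma 1. The minimization that defines $P$ gives a converse. Let $\mathsf r(m,v)$ be the minimax expected gap, over $\|f\|_{\mathcal H}\le B$, of a point recommended after $m$ adaptive evaluations with independent $\mathcal N(0,v)$ noise.

**Theorem 2.** *Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$, and let the bias be an independent centered Gaussian process drawn in advance. Let $\Sigma^{(t)}$ be the covariance of $(b_s+\epsilon_s)_{s\le t}$, and put $N_t^\circ=\sigma^2P(\Sigma^{(t)})$. Every algorithm, even one that knows the law of the bias, satisfies*

$$\sup_{\|f\|_{\mathcal H}\le B}\mathbb ER_n\ \ge\ \max_{t\le n}\ t\cdot\mathsf r\big(6t,\ \sigma^2t/N_t^\circ\big).$$

*Proof.* Fix $t$. Let $v_1,\dots,v_t$ attain $P(\Sigma^{(t)})$, and put $v=t/\sum_sv_s^{-1}=\sigma^2t/N_t^\circ$. We simulate the first $t$ rounds using unbiased evaluations of variance $v$.

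Draw $\xi\sim\mathcal N(0,\Sigma^{(t)}-\operatorname{diag}(v_1,\dots,v_t))$. In round $s$, average $\lceil2v/v_s\rceil$ evaluations at $x_s$, and as many at $x_s'$ if $\alpha=1$. This estimates $f(x_s)-\alpha f(x_s')$ with Gaussian error of variance at most $v_s$. Add independent Gaussian noise to make the variance exactly $v_s$. Then add $\xi_s$ and pass the result to the algorithm.

The simulated observations have the law prescribed by (1). They use at most $2\sum_s(2v/v_s+1)=6t$ evaluations. A uniformly random point among $x_1,\dots,x_t$ has expected gap at most $\mathbb ER_n/t$. ∎

Now take $\mathcal X=[0,1]^d$ and a Matérn kernel of smoothness $\nu>1/2$. Regard the kernel, $B$ and $\sigma$ as fixed, and put $\kappa=\nu/(2\nu+d)$. We use two published facts.

- There is $c>0$ with $\mathsf r(m,v)\ge c\min\{1,(v/m)^\kappa\}$ for all $m,v$ (Scarlett et al., 2017, Theorem 1).
- The maximal information gain of $M$ evaluations is $\tilde O(M^{1-2\kappa})$ (Vakili et al., 2021).

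The second bound also holds for $\gamma_M$, because $(a-b)\otimes(a-b)\preceq2a\otimes a+2b\otimes b$.

**Corollary 2.** *In the setting of Theorem 2, let $L$ divide $n$. Let the blocks $\mathbf b_j$ be independent, with covariance matrices that are piecewise constant in $j$ with at most $K$ pieces and have entries at most $n^{O(1)}$. Put*

$$\mathcal R_n=L\sum_{J\le n/L}(1+N_{JL}^\circ)^{-\kappa}.$$

*Every algorithm has worst-case expected regret $\Omega(\mathcal R_n/\log n)$. Algorithm 1 with $\delta=1/n$ has expected regret $\tilde O(\mathcal R_n+t_0)$, where $t_0$ is the first multiple of $L$ with*

$$N_{t_0}^\circ\ge2K^2L^4+L^{1/\kappa},$$

*or $t_0=n$ if there is none. The hidden factors are polylogarithmic in $n$ and do not depend on $K$, $L$ or the covariances.*

*Proof.* For every $J\le n/L$, Theorem 2 gives a lower bound of order $JL(1+N_{JL}^\circ)^{-\kappa}$. Divide by $J$ and sum over $J$ to obtain the first claim.

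For the upper bound, apply Lemma 4 to the standard Gaussian vectors that generate the bias. With probability $1-O(1/n)$, we have $\Lambda_n=O(\log n)$, and

$$\Sigma_I\preceq C\log(n)\,\mathbb E\Sigma_I$$

for every interval $I$ of at least $L$ blocks within one piece.

The function $P$ is decreasing, homogeneous of degree $-1$, and additive over diagonal blocks. Among the first $J$ blocks, the pieces shorter than $L$ blocks contribute at most $KL^2$ to $N:=N_{JL}^\circ$. So if $JL\ge t_0$, every round $t$ of block $J+1$ has $N_t^K\ge N/(C\log n)$.

Theorem 1 with $M=\lceil N\rceil$ now gives

$$\Delta_t=\tilde O\big(N^{-\kappa}+LN^{-2\kappa}+KL^2N^{-1/2-\kappa}\big)=\tilde O(N^{-\kappa}),$$

where the last step uses the definition of $t_0$. Sum over blocks. The first $t_0$ rounds cost $O(t_0)$, and the failure events cost $O(1)$. ∎

**Commitment within a block is necessary.** Theorem 1 fails if the adversary can react inside a block. Take $L=2$, $\alpha=0$ and independent standard Gaussians $\xi_j,\xi_j'$. Let

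$$b_{2j-1}=n\xi_j,\qquad b_{2j}=n(y_{2j-1}+\xi_j').$$

Then $y_{2j-1}$ and $y_{2j}-ny_{2j-1}$ are evaluations with independent noise of variance $\sigma^2+n^2$. For Matérn kernels, every algorithm therefore has worst-case regret $\Omega(n)$. However,

$$b_{2j-1}-b_{2j}/n=-f(x_{2j-1})-\epsilon_{2j-1}-\xi_j'.$$

Lemma 1 thus gives $N_t^1=\Omega((t-2)/\log n)$ with high probability, and the conclusion of Theorem 1 would imply sublinear regret.

## 5 Conclusion

We replaced the fixed one-point and two-point reductions by a randomized contrast that is learned online. The resulting regret is governed by an effective sample size. The two sides of one semidefinite program give the algorithm and the lower bound. It remains open whether the lower-order dependence on $K$, $L$ and the logarithm of the bias can be improved, and whether a learner can adapt to an unknown commitment length.
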